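\documentclass[10pt]{article}

\usepackage[margin = 1.0in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{palatino}
\usepackage[english]{babel}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}

\title{The network coloring game with $k\ge\Delta+1$ colors:\\
Equilibrium in $\log_k n+O(\log k)$ expected rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the network coloring game, the $n$ vertices of a graph of maximum degree
$\Delta$ repeatedly and simultaneously choose one of $k$ colors, seeing only the
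colors of their neighbors, until the coloring is proper. Fryganiotis,
Papavassiliou and Pelekis showed that, for $k\ge\Delta+1$, their Frugal strategy
ends the game in $O(\log n)$ expected rounds. For every $k\ge\Delta+1$ we give a
symmetric strategy that ends the game in at most $\log_k n+O(\log k)$ expected
rounds, and we show that every symmetric strategy needs at least $\log_k n-1$
expected rounds in the worst case. The optimal time is thus determined up to an
additive term independent of $n$, and it is $o(\log n)$ whenever $k\to\infty$ and
$k=n^{o(1)}$. In our strategy the players remember the past colors of each
neighbor, know neither $n$ nor $\Delta$, and never leave a color that has once
been free of conflict. We also find the sharp constant for the Frugal strategy
when $k=\Delta+1$: its worst-case expected time is
$\log_2 n+\Theta(\log(\Delta+1))$, up to an additive absolute constant. For
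$k=\Delta+1$, no memoryless symmetric strategy improves on this by more than
$O(\log(\Delta+1))$ rounds.
\end{abstract}

\noindent{\emph{Keywords}: network coloring game; symmetric strategies;
symmetry breaking; distributed algorithms; lower bounds}

\noindent{\emph{MSC (2020)}: 05C15; 05C57; 68W15}

\section{Related work and main results}

\subsection{Notation}

We work with a finite simple graph $G=(V,E)$ having $n$ vertices and maximum
degree $\Delta\ge1$, and write $\mN(v)$ for the set of neighbors of $v$. The
colors are the elements of $[k]=\{1,\ldots,k\}$, where always $k\ge\Delta+1$. The
cyclic successor of the color $i$ is denoted $i^+$, so that $i^+=i+1$ for $i<k$
and $k^+=1$. A set of vertices is \emph{connected} if it induces a connected
subgraph, and its \emph{components} are the vertex sets of the components of the
subgraph it induces. Logarithms without a base are natural. We write
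$X\le_{st}Y$, and call $X$ \emph{stochastically smaller} than $Y$, if
$\Prb(X>y)\le\Prb(Y>y)$ for every real $y$.

\subsection{Related work}

When adjacent vertices can send each other messages, a proper
$(\Delta+1)$-coloring can be found in $O(\log n)$ rounds by simple randomized
algorithms~\cite{Johansson,Luby}, and much faster by more involved ones. The
faster algorithms use \emph{shattering}, an idea of Beck~\cite{Beck} that was
brought to distributed computing by Barenboim, Elkin, Pettie and
Schneider~\cite{BEPS}: a short random stage leaves only small uncolored
components, which are then finished by another method. For example, Flin,
Ghaffari, Halld\'orsson, Kuhn and Nolin~\cite{FGHKN} showed that, if each vertex
broadcasts $O(\log n)$ bits per round, then with high probability
$O(\log^3\log n)$ rounds suffice, and $O(\log^*n)$ rounds suffice when
$\Delta=\Omega(\log^3n)$. For recent lower bounds with unbounded messages,
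see~\cite{BBDKKM}.

Anonymous networks with very short messages are closer to our setting.
Kothapalli, Scheideler, Onus and Schindelhauer~\cite{KSOS} proved that coloring a
cycle with one-bit messages takes $\Omega(\log n)$ rounds. M\'etivier, Robson,
Saheb-Djahromi and Zemmari~\cite{MRSZ} gave a coloring algorithm with one-bit
messages in which neighbors exchange random bits until they differ, and the
resulting order decides who is colored first.

In the network coloring game there are no messages, and a vertex sees only the
colors of its neighbors. The game goes back to the experiments of Kearns, Suri and
Montfort~\cite{KSM}; a related dispersion problem for indistinguishable agents was
studied by Alpern and Reyniers~\cite{AR}. Chaudhuri, Chung Graham and
Jamall~\cite{CCJ} proved that a greedy strategy ends the game in $O(\log n)$
rounds when $k\ge\Delta+2$, and Pelekis and Schauer~\cite{PelSch} improved their
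estimates. Fryganiotis, Papavassiliou and Pelekis~\cite{FPP} extended the
$O(\log n)$ bound to $k\ge\Delta+1$. We know of no better bound stated for the
game with $\Delta+1$ colors. Remark~\ref{rem:simulation} describes what one gets
by simulating a message-passing algorithm inside the game.

\subsection{The network coloring game: Main results}

The players are the vertices of $G$. In each round $t=1,2,\ldots$ they
simultaneously choose colors $c_t(v)\in[k]$, and each then observes the choices of
her neighbors. Put $\mC_t(v)=\{c_t(u):u\in\mN(v)\}$. Player $v$ is \emph{happy}
after round $t$ if $c_t(v)\notin\mC_t(v)$, and \emph{unhappy} otherwise. We denote
by $\tau$ the first round after which everybody is happy. At that time the
coloring is proper, and the players are in a Nash equilibrium.

The \emph{view} of a player consists of her own past colors and the past colors of
each of her neighbors, the neighbors being listed in an arbitrary fixed order. A
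\emph{symmetric strategy} is a rule, common to all players, that assigns to each
view a probability distribution for the next color. The players sample from their
distributions independently. The strategy is \emph{memoryless} if the distribution
depends only on the round number, the player's current color and the multiset of
her neighbors' current colors. The following memoryless strategy is the subject
of~\cite{FPP}.

\medskip
\textbf{Frugal strategy}. In the first round everybody chooses uniformly from
$[k]$. After round $t$, a happy player keeps her color, and an unhappy player $v$
chooses uniformly from
\[
\mA_t(v)=\{c_t(v)\}\cup([k]\setminus\mC_t(v))\,.
\]

\begin{theorem}[Fryganiotis, Papavassiliou, Pelekis~\cite{FPP}]\label{thm:fpp}
If $k\ge\Delta+1$ and the players use the Frugal strategy, then $\tau\le_{st}T$
for a random variable $T$ with $\Exp(T)\le\frac2\mu(1+\log n)$ and
$\Var(T)\le 4n/\mu^2$, where $\mu=-\log(1-2^{-6}e^{-5})$.
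\end{theorem}

Here $2/\mu\approx19000$. The authors of~\cite{FPP} also mention the problem of
identifying a symmetric strategy of minimum expected time, which they expect to be
hard. We solve its worst-case version up to an additive term that depends only on
$k$. Call a player \emph{settled} if she has been happy after at least one round.

\medskip
\textbf{Lottery strategy}. A settled player never changes her color. The following
rules are for players who are not yet settled. In the first round everybody
chooses uniformly from $[k]$. Then comes the \emph{opening}, which consists of
$J=\lceil2000\log_2k\rceil$ phases of three rounds each.
\begin{enumerate}
\item[(O1)] In the first round of a phase, replace your color $i$ by $i^+$.
\item[(O2)] In the second round, discard from $[k]$ the colors of those neighbors
who kept their color in the first round of the phase, and choose uniformly from
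the rest.
\item[(O3)] In the third round, if exactly one neighbor has your color, keep it
with probability $1/2$. In all other cases move to the smallest color that no
neighbor has.
\end{enumerate}
The opening ends with round $t_0=3J+1$, and the \emph{endgame} follows. For
$t\ge t_0$, the \emph{ticket} of a player $v$, settled or not, is the sequence
$(c_{t_0+1}(v),\ldots,c_t(v))$, which is empty for $t=t_0$. Two neighbors are
\emph{tied} if their tickets are equal. Otherwise the one with the
lexicographically smaller ticket \emph{precedes} the other, and this relation
never changes afterwards. After round $t\ge t_0$, use the first rule that applies.
\begin{enumerate}
\item[(E1)] If you are tied with a neighbor, choose uniformly from $[k]$.
\item[(E2)] Suppose that you changed color in both rounds $t-1$ and $t$, and that
no neighbor who precedes you changed color in round $t$. Forecast the color
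$c_t(u)^+$ for each neighbor $u$ who changed color in round $t$, and the color
$c_t(u)$ for each other neighbor $u$. Choose the smallest color that is not
forecast.
\item[(E3)] Replace your color $i$ by $i^+$.
\end{enumerate}

\begin{remark}
The colors required by these rules exist because $k>\Delta$. Two settled neighbors
have different colors, since the one who settled last was happy at that moment.
Hence $\tau$ is the round in which the last player settles, and the coloring never
changes after it. The players need to know neither $n$ nor $\Delta$. Unlike the
Frugal strategy, however, the Lottery strategy uses memory and the numbering of
the colors, and a settled player may be made unhappy for a while by an unsettled
neighbor.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:lottery}
If $k\ge\Delta+1$ and the players use the Lottery strategy, then
\[
\Prb(\tau>t_0+j)\le nk^{-j}\qquad\text{for every integer }j\ge0\,.
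\]
Consequently $\tau\le_{st}T$ for a random variable $T$ with
\[
\Exp(T)\le\log_kn+6000\log_2k+7\quad\text{ and }\quad\Var(T)=\frac1{\log^2k}\,.
\]
\end{theorem}

We also sharpen Theorem~\ref{thm:fpp} for the Frugal strategy itself.

\begin{theorem}\label{thm:frugal}
There is an absolute constant $C$ with the following property. If $k\ge\Delta+1$
and the players use the Frugal strategy, then $\tau\le_{st}T$ for a random
variable $T$ with
\[
\Exp(T)\le\log_2n+C\log_2(\Delta+1)\quad\text{ and }\quad\Var(T)=\frac1{\log^22}\,.
\]
Moreover, $\tau\le_{st}T'$ for a random variable $T'$ with
$\Exp(T')=512(1+\log n)+3$ and $\Var(T')=512^2$.
\end{theorem}

Our proof gives a very large value of $C$. The second assertion is included
because it improves the expectation in Theorem~\ref{thm:fpp} for all $n$ and
$\Delta$. The next theorem shows that the leading terms $\log_kn$ and $\log_2n$
cannot be lowered, the latter when $k=\Delta+1$.

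\begin{theorem}\label{thm:lower}
Let $n,k\ge\Delta+1$, and let $G$ consist of $\lfloor n/(\Delta+1)\rfloor$
disjoint cliques on $\Delta+1$ vertices, the remaining vertices being isolated.
The neighbors of each player can be ordered so that the following statements hold,
even for strategies that depend on $n$ and $\Delta$.
\begin{enumerate}[(i)]
\item Every symmetric strategy has
$\Exp(\tau)\ge\log_k\frac n{\Delta+1}\ge\log_kn-1$.
\item Every memoryless symmetric strategy has
$\Exp(\tau)\ge\log_{k-\Delta+1}\frac n{\Delta+1}$.
\item If $k=\Delta+1$, the Frugal strategy has
$\Exp(\tau)\ge\log_2n+\frac14\log_2(\Delta+1)-C'$, where $C'$ is an absolute
constant.
\end{enumerate}
\end{theorem}

Thus the worst-case expected time of the Lottery strategy is optimal up to an
additive $O(\log k)$, and so up to a factor $1+o(1)$ when
$\log k=o(\sqrt{\log n})$. For $k=\Delta+1$ in this range, every memoryless
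symmetric strategy is slower in the worst case by a factor of at least
$(1-o(1))\log_2k$. For $k=\Delta+1$ and all $n>\Delta$, the worst-case expected
time of the Frugal strategy is $\log_2n+\Theta(\log(\Delta+1))$, up to an additive
absolute constant. We do not determine its leading constant for $k\ge\Delta+2$.

\begin{remark}\label{rem:simulation}
We do not claim that the additive term in Theorem~\ref{thm:lottery} is optimal.
Let $k=\Delta+1$. Players who know $n$, and who are willing to give up colors that
made them happy, can spell out a message of $O(\log n)$ bits in $O(\log_kn)$
rounds. With random identifiers they can therefore run the algorithm
of~\cite{FGHKN}, which for $\Delta=\Omega(\log^3n)$ ends the game in
$O(\log^*n\cdot\log_kn)$ rounds with high probability. This loses a factor
$O(\log^*n)$ in the leading term, but is better than Theorem~\ref{thm:lottery}
when $k$ is very large.
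\end{remark}

The proof of Theorem~\ref{thm:lottery} follows the shattering scheme
of~\cite{Beck,BEPS}, and the endgame orders neighbors by random strings, as
in~\cite{MRSZ}. To lose only an additive term, we need a strong form of
shattering: \emph{every} set of $m$ players, however close to each other, survives
the opening with probability at most $k^{-7m}$. This is the purpose of rule (O3).
A player with two conflicts always gives way, so one player who keeps her color
cannot hold up many others. For Theorem~\ref{thm:frugal} we build on the two-round
analysis of~\cite{CCJ,FPP}, and show that the slowest component of unhappy players
is a single edge. The first part of Theorem~\ref{thm:lower} is a standard symmetry
argument, of the kind used in~\cite{KSOS}.

\section{Proofs of main results}

Let $\mF_t$ be the history of the game up to round $t$, and let $U_t$ be the set
of players who are not settled after round $t$. Put $U_t(v)=U_t\cap\mN(v)$ and
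$d_t(v)=|U_t(v)|$. The sets $U_t$ decrease with $t$.

We shall use two elementary facts. First, a given vertex lies in at most
$\Delta^{2m-2}$ connected sets of size $m$, because each such set is traced by a
walk of length $2m-2$ around a spanning tree. Second, let $b>1$ and $s\ge0$, and
suppose that $\Prb(\tau>t)\le nb^{s-t}$ for all integers $t\ge s$. Then
$\Prb(\tau>y)\le\min\{1,nb^{s+1-y}\}$ for all real $y$, which says that
\begin{equation}\label{eq:dom}
\tau\le_{st}\log_bn+s+1+\frac{\xi}{\log b}\,,
\end{equation}
where $\xi$ is an exponential random variable, with mean and variance equal to $1$.

\subsection{The Lottery strategy}

In this subsection all players use the Lottery strategy. Consider a phase of the
opening, consisting of rounds $t+1$, $t+2$ and $t+3$. We call it \emph{regular}
for $v$ if $d_{t+1}(v)\ge d_t(v)/2$. Whether this happens is determined by
$\mF_{t+1}$.

\begin{lemma}\label{lem:phase}
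Condition on $\mF_{t+1}$, and let $S$ be a set of players for whom the phase is
regular. Then
\[
\Prb(S\subseteq U_{t+3}\mid\mF_{t+1})\le2^{-|S|/250}\,.
\]
\end{lemma}
\begin{proof}
We may assume that $S\subseteq U_{t+1}$. Write $x=c_{t+2}$; the colors $x(u)$ are
independent. Call $v\in S$ \emph{blocked} if she shares the color $x(v)$ with a
neighbor outside $U_{t+1}$, or with two neighbors in $U_{t+1}$. We refer to these
one or two neighbors as \emph{witnesses}. Let $Y$ be the number of players in $S$
who are not blocked. We first show that $Y$ is unlikely to be small.

The neighbors of $v$ who change color in round $t+1$ are exactly those in
$U_t(v)$. So $x(v)$ is uniform on a set of at least $d_t(v)+1$ colors, none of
which belongs to a neighbor outside $U_t$. Whatever the others choose, the number
of colors in this set that would make $v$ blocked is at most
\[
d_t(v)-d_{t+1}(v)+\tfrac12d_{t+1}(v)\le\tfrac34d_t(v)\,.
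\]
For $R\subseteq S$, let $B_R$ be the number of players in $R$ who are blocked by
witnesses outside $R$. Given the colors outside $R$, this is a sum of $|R|$
independent indicators, each of mean at most $3/4$. Hence
\begin{equation}\label{eq:BR}
\Exp\left(2^{B_R}\right)\le(7/4)^{|R|}\le2^{0.81|R|}\,.
\end{equation}
Now put each element of $S$ into $R$ with probability $1/20$, independently of the
other elements and of $x$. For fixed $x$, a blocked player is counted by $B_R$
with probability at least $\frac1{20}(\frac{19}{20})^2\ge0.045$. So the mean of
$B_R-0.81|R|$ over the choice of $R$ is at least
\[
0.045(|S|-Y)-0.0405|S|=0.0045|S|-0.045Y\,.
\]
By~\eqref{eq:BR} we have $\Exp(2^{B_R-0.81|R|})\le1$, and Jensen's inequality,
applied to the choice of $R$, gives
\begin{equation}\label{eq:Y}
\Exp\left(2^{-0.045Y}\right)\le2^{-0.0045|S|}\,.
\end{equation}

Next we claim that $\Prb(S\subseteq U_{t+3}\mid\mF_{t+2})\le(3/4)^Y$. We may
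assume that $S\subseteq U_{t+2}$. Then each unblocked $v\in S$ shares her color
with exactly one neighbor, her \emph{partner}. The partner lies in $U_{t+1}$ and
is unhappy after round $t+2$, so both of them apply (O3). Nobody moves in (O3) to
a color held by a neighbor. Hence $v$ settles if she keeps her color and her
partner moves.

If the partner shares her color with at least two neighbors, then she certainly
moves, and the coin of $v$ makes $v$ settle with probability $1/2$. Otherwise $v$
and her partner conflict only with each other. If only $v$ belongs to $S$, their
two coins make her settle with probability at least $1/4$. If both belong to $S$,
the two coins make one of them settle with probability at least
$1/2\ge1-(3/4)^2$. These single players and pairs use disjoint sets of coins,
which proves the claim. Since $3/4\le2^{-0.045}$, the lemma follows
from~\eqref{eq:Y}.
\end{proof}

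Most phases are regular for any given player. This gives the shattering estimate.

\begin{lemma}\label{lem:opening}
For every $S\subseteq V$ we have $\Prb(S\subseteq U_{t_0})\le k^{-7|S|}$.
\end{lemma}
\begin{proof}
Phase $j$ consists of rounds $3j-1$, $3j$ and $3j+1$. Let $S_j$ be the set of
players in $S$ for whom it is regular, and put
\[
\Phi_j=\one\{S\subseteq U_{3j+1}\}\cdot2^{(|S_1|+\cdots+|S_j|)/250}\,.
\]
Lemma~\ref{lem:phase} gives $\Exp(\Phi_j\mid\mF_{3j-1})\le\Phi_{j-1}$, and so
$\Exp(\Phi_J)\le\Exp(\Phi_0)\le1$. In a phase that is not regular for $v$, the
number of her unsettled neighbors is initially positive and is more than halved.
There are thus at most $1+\log_2\Delta\le2\log_2k$ such phases. It follows that
always $\sum_{j\le J}|S_j|\ge1998|S|\log_2k$, and $1998/250>7$.
\end{proof}

In the endgame, the ties within a component are broken in parallel, and afterwards
each player costs at most four rounds.

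\begin{lemma}\label{lem:endgame}
Condition on $\mF_{t_0}$, and let $K$ be a component of $U_{t_0}$ of size $m$. For
every integer $j\ge0$,
\[
\Prb(K\cap U_{t_0+j}\ne\emptyset\mid\mF_{t_0})\le m\Delta k^{4m-j}\,.
\]
\end{lemma}
\begin{proof}
Let $\theta$ be the first $t\ge t_0$ such that, after round $t$, no player of
$K\cap U_t$ is tied with a neighbor. This property then holds for all
$t\ge\theta$. As long as $v$ is unsettled and tied with a neighbor $u$, she
applies (E1), and the tie survives the next round with conditional probability
$1/k$. A union bound over the pairs $(v,u)$ gives, for all integers $i\ge0$,
\begin{equation}\label{eq:theta}
\Prb(\theta>t_0+i\mid\mF_{t_0})\le m\Delta k^{-i}\,.
\end{equation}

Let $t\ge\theta$ and $K\cap U_t\neq\emptyset$. We claim that some player of $K$
settles in one of the rounds $t+1,\ldots,t+4$. Suppose not, and let $v$ be a
player of $K\cap U_t$ with the smallest ticket after round $t$. Her unsettled
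neighbors lie in $K$, so she precedes all of them. Her other neighbors do not
change color after round $t$. Therefore, after each round
$s\in\{t+1,t+2,t+3\}$, she applies (E2) if she changed color in rounds $s-1$ and
$s$, and (E3) otherwise. Since (E3) changes her color, she applies (E2) after at
least one such round $s$.

Consider $u\in U_t(v)$. She is not tied, and she is preceded by $v$, who changed
color in rounds $s-1\ge t$ and $s$. So $u$ applies (E3) after both of these
rounds. Thus she changes color in round $s$, and $c_{s+1}(u)=c_s(u)^+$, as $v$
forecasts. A neighbor outside $U_t$ keeps her color in rounds $s$ and $s+1$, so
the forecast for her is also correct. Hence $v$ is happy after round
$s+1\le t+4$, a contradiction.

By the claim, all of $K$ is settled after round $\theta+4m$. For $j\ge4m$ the
lemma now follows from~\eqref{eq:theta}, and for $j<4m$ it is trivial.
\end{proof}

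\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Fix $v\in V$. By Lemma~\ref{lem:opening}, the probability that $v$ lies in a
component of $U_{t_0}$ of size $m$ is at most $\Delta^{2m-2}k^{-7m}$. By
Lemma~\ref{lem:endgame},
\[
\Prb(v\in U_{t_0+j})\le\sum_{m\ge1}\Delta^{2m-2}k^{-7m}\cdot m\Delta k^{4m-j}
\le k^{-j}\sum_{m\ge1}mk^{-m-1}=\frac{k^{-j}}{(k-1)^2}\le k^{-j}\,.
\]
Summing over $v$ gives the tail bound. Now apply~\eqref{eq:dom} with $b=k$ and
$s=t_0\le6000\log_2k+4$.
\end{proof}

\subsection{The Frugal strategy}

In this subsection all players use the Frugal strategy. Nobody moves to a color
held by a neighbor, so happy players stay happy, and $U_t$ is the set of players
who are unhappy after round $t$. In particular $d_t(v)\ge1$ for $v\in U_t$. For
such $v$, put $a_t(v)=|\mA_t(v)|$, and let $L_t(v)$ be the set of colors not held
by a happy neighbor of $v$. Then $\mA_t(v)\subseteq L_t(v)$ and
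$|L_t(v)|>d_t(v)$. If $h\ge1$ neighbors share the color of $v$, then
$|\mC_t(v)|\le\Delta-h+1$, and so
\begin{equation}\label{eq:list}
a_t(v)\ge h+1\ge2\,.
\end{equation}

The first part of the following lemma is the arithmetic-geometric mean estimate
used in~\cite{FPP}. The second part replaces the use of Markov's inequality there.

\begin{lemma}\label{lem:load}
Condition on $\mF_t$, where $t\ge1$. For $v\in U_t$, put
$Z_v=k-|\mC_{t+1}(v)|$ and $\rho_v=d_t(v)/(1+Z_v)$. Then
\begin{enumerate}[(i)]
\item $\Prb(v\notin U_{t+1})\ge4^{-d_t(v)/a_t(v)}$;
\item $\Exp(\rho_v)\le4$ and $\Exp(\rho_v^2)\le32$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in L_t(v)$, let $\pi_i=\Prb(i\notin\mC_{t+1}(v))$. Since
$(1-1/a)^a\ge1/4$ for $a\ge2$, every nonempty $B\subseteq L_t(v)$ satisfies
\[
\frac1{|B|}\sum_{i\in B}\pi_i\ge\Big(\prod_{i\in B}\pi_i\Big)^{1/|B|}
\ge\bigg(\prod_{u\in U_t(v)}\Big(1-\frac1{a_t(u)}\Big)^{a_t(u)}\bigg)^{1/|B|}
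\ge4^{-d_t(v)/|B|}\,.
\]
The choice $B=\mA_t(v)$ gives (i), and the choice $B=L_t(v)$ gives
$\nu:=\Exp(Z_v)\ge d_t(v)/4$.

When balls are thrown into bins independently, each with its own distribution, the
occupancy numbers $O_i$ are negatively associated~\cite{DR}. In particular,
$\Exp(\prod_if_i(O_i))\le\prod_i\Exp(f_i(O_i))$ for non-negative non-decreasing
functions $f_i$. Take the players of $U_t(v)$ as balls and the colors as bins. For
$0<z\le1$, the functions $f_i(o)=z^{\one\{o=0\}}$ give
\[
\Exp\left(z^{Z_v}\right)\le\prod_{i\in L_t(v)}(1-(1-z)\pi_i)\le e^{-(1-z)\nu}\,.
\]
Since
\[
\frac1{1+Z_v}=\int_0^1z^{Z_v}\,dz\quad\text{ and }\quad
\frac1{(1+Z_v)^2}\le\frac2{(1+Z_v)(2+Z_v)}=2\int_0^1(1-z)z^{Z_v}\,dz\,,
\]
these two random variables have means at most $1/\nu$ and $2/\nu^2$, respectively.
This proves (ii).
\end{proof}

Next we show that a large set of players is unlikely to remain entirely unhappy
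for two rounds.

\begin{lemma}\label{lem:large}
For all $t\ge1$ and $v\in V$ we have $\Prb(v\in U_{t+2}\mid\mF_t)\le255/256$.
Moreover, there is an absolute constant $M\ge4$ such that
$\Prb(S\subseteq U_{t+2}\mid\mF_t)\le1/16$ for every set $S$ of $M$ players.
\end{lemma}
\begin{proof}
Condition on $\mF_t$, assume that $v\in U_t$ and $S\subseteq U_t$, and keep the
notation of Lemma~\ref{lem:load}. If $u\in U_{t+1}$, then $a_{t+1}(u)=1+Z_u$, and
so $d_{t+1}(u)/a_{t+1}(u)\le\rho_u$. By Lemma~\ref{lem:load}(i), applied after
round $t+1$, every $u\in U_t$ satisfies
\begin{equation}\label{eq:two}
\Prb(u\notin U_{t+2}\mid\mF_{t+1})\ge4^{-\rho_u}\,;
\end{equation}
for $u\notin U_{t+1}$ this is trivial. Jensen's inequality gives
$\Exp(4^{-\rho_v})\ge4^{-4}$, which is the first assertion.

Now condition on $\mF_{t+1}$ and suppose that $S\subseteq U_{t+1}$. Write
$x=c_{t+2}$ and $a_u=a_{t+1}(u)$, and let $X=|S\setminus U_{t+2}|$.
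By~\eqref{eq:two} and convexity,
$\Exp(X\mid\mF_{t+1})\ge M4^{-\bar\rho}$, where
$\bar\rho=\frac1M\sum_{v\in S}\rho_v$.

For $u\in U_{t+1}$, let $X_u$ count the players $v\in S\setminus\{u\}$ whose color
$x(v)$ differs from the new colors of all their neighbors other than $u$. Let
$Y_u$ count the players $v\in S\cap\mN(u)$ with $x(v)=x(u)$. Then $X_u$ does not
depend on $x(u)$, and $-Y_u\le X-X_u\le\one\{u\in S\}$. For distinct
$u,v,w\in U_{t+1}$, the event $x(v)=x(u)$ has probability at most $1/a_v$, and the
event $x(v)=x(w)=x(u)$ has probability at most $1/(a_ua_v)$. Hence
\[
\Exp(Y_u^2\mid\mF_{t+1})\le\sum_{v\in S\cap\mN(u)}\frac{1+\rho_u}{a_v}\,.
\]
The Efron--Stein inequality, in the form $\Var(X)\le\sum_u\Exp((X-X_u)^2)$
(see~\cite[Theorem~3.1]{BLM}), and the identity $1/a_v=\rho_v/d_t(v)$ now give
\[
\Var(X\mid\mF_{t+1})\le Q:=M+\sum_{v\in S}\frac1{d_t(v)}
\sum_{u\in U_t(v)}\rho_v(1+\rho_u)\,.
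\]
The variables $\bar\rho$ and $Q$ are defined whether or not $S\subseteq U_{t+1}$.
By Lemma~\ref{lem:load}(ii) and the Cauchy--Schwarz inequality,
$\Exp(\bar\rho\mid\mF_t)\le4$ and $\Exp(Q\mid\mF_t)\le37M$. So each of the events
$\bar\rho>200$ and $Q>1850M$ has probability at most $1/50$. Outside these events
we bound the probability of $X=0$ by Chebyshev's inequality, and obtain
\[
\Prb(S\subseteq U_{t+2}\mid\mF_t)\le\frac2{50}+\frac{1850\cdot4^{400}}M\,.
\]
This is at most $1/16$ when $M$ is large enough.
\end{proof}

The next lemma is the source of the constant in Theorem~\ref{thm:frugal}. A single
player may remain unhappy with probability close to $1$, but a whole component
cannot.

\begin{lemma}\label{lem:half}
Condition on $\mF_t$, where $t\ge1$, and let $K$ be a component of $U_t$. Then
$\Prb(K\subseteq U_{t+1})\le1/2$, and the inequality is strict if $|K|\ge3$.
\end{lemma}
\begin{proof}
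Write $c=c_t$, $x=c_{t+1}$ and $a_v=a_t(v)$. Call a nonempty set $W\subseteq K$
\emph{stuck} if every $v\in W$ has a neighbor $u\in W$ with $x(u)=x(v)$, and let
$\beta(W)$ be the probability of this event. Since happy players stay happy,
$\Prb(K\subseteq U_{t+1})=\beta(K)$.

Partition $K$ into \emph{classes} according to the old color $c$. Every class has
at least two members, and by~\eqref{eq:list} a player $v$ has at most $a_v-1$
neighbors in her own class. Say that $v$ \emph{stays} if $x(v)=c(v)$. A neighbor
of $v$ from another class cannot choose $c(v)$. Hence $v$ becomes happy if she
stays and none of her neighbors in her class stays.

\smallskip
\emph{Step 1: one class.} We show by induction that $\beta(W)\le1/2$ for every
nonempty subset $W$ of a class. If $|W|=1$ then $\beta(W)=0$. Otherwise pick
$z\in W$, and put $\beta'=\beta(W\setminus\{z\})\le1/2$. Reveal $x$ on
$W\setminus\{z\}$. If this set is stuck, then at most $a_z-1$ choices of $x(z)$
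make $W$ stuck, since $z$ has to copy a neighbor in $W$. If it is not stuck, then
at most one choice does, since $z$ has to copy a player who so far has no
conflict. Therefore
\begin{equation}\label{eq:ind}
\beta(W)\le\frac{(a_z-1)\beta'+1-\beta'}{a_z}
=\frac12-\Big(1-\frac2{a_z}\Big)\Big(\frac12-\beta'\Big)\le\frac12\,.
\end{equation}
Suppose that $K$ is a single class and $|K|\ge3$. If $a_z\ge3$ for all $z\in K$,
then~\eqref{eq:ind} gives $\beta(K)<1/2$ by induction. If $a_z=2$ for some $z$,
then $z$ has a unique neighbor $u$ in $K$. By connectedness $u$ has another
neighbor in $K$, so $a_u\ge3$ and $\beta(K)\le\Prb(x(u)=x(z))\le1/3$. It remains
to prove that $\beta(K)<1/2$ when there are at least two classes.

\smallskip
\emph{Step 2: heavy classes.} Put $w_v=1/(a_v-1)$. For a class $D$, let $N$ be the
number of its members who stay, and define $\lambda=\sum_{v\in D}\log(1+w_v)$.
Then $\Prb(N=0)=e^{-\lambda}$, and a given $v\in D$ is the only member who stays
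with probability $e^{-\lambda}w_v$. In particular
$\Prb(N=1)\ge\lambda e^{-\lambda}$.

Now order $D$ by non-decreasing $a_v$, and condition on $v$ being the first member
who stays. She has at most $a_v-1$ later neighbors in $D$, and they stay
independently, each with probability at most $1/a_v$. So she becomes happy with
probability at least $(1-1/a_v)^{a_v-1}\ge1/e$. Altogether, the choices made
within $D$ guarantee a happy player with probability at least
\[
\max\left\{\lambda e^{-\lambda},\ (1-e^{-\lambda})/e\right\}\,.
\]
Call $D$ \emph{heavy} if $\lambda\ge1/2$, and \emph{light} otherwise. For a heavy
class this maximum exceeds $0.3$: use the first term for $\lambda\le1.7$ and the
second for $\lambda\ge1.7$. If there are two heavy classes, then independence
gives $\beta(K)\le0.7^2<1/2$.

\smallskip
\emph{Step 3: light classes.} Suppose that at most one class is heavy. Start with
the heavy class, or with any class if there is none, and add the remaining classes
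one at a time. By Step~1 it suffices to prove the following: if $W$ is a union of
classes with $\beta(W)\le1/2$, and $D$ is a further class which is light, then
$\beta(W\cup D)<1/2$.

Use the notation of Step~2 for $D$, put $P_1=\Prb(N=1)$, and reveal $x$ on $W$.
For $W\cup D$ to be stuck we need $N\neq1$. Suppose that $W$ is not stuck, and let
$i$ be the new color of a player of $W$ who has no conflict in $W$. Then we also
need one of her neighbors $u\in D$ to choose $i$, and $i\ne c(u)$ for every such
neighbor. For each $u\in D$ select a color $i_u\in\mA_t(u)\setminus\{c(u)\}$, with
$i_u=i$ whenever possible, and let $\mathcal E$ be the event that $x(u)=i_u$ for
some $u\in D$. In this case $W\cup D$ is stuck with probability at most
$r=\Prb(\mathcal E,\,N\ne1)$, a number that does not depend on the selected
colors. Hence
\begin{equation}\label{eq:add}
\beta(W\cup D)\le\beta(W)(1-P_1)+(1-\beta(W))r\le\tfrac12(1-P_1+r)\,,
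\end{equation}
where we used $r\le1-P_1$ and $\beta(W)\le1/2$. Since
$\Prb(\mathcal E)=\Prb(N\ge1)$, we have
\[
r-P_1=\Prb(N\ge2)-\Prb(\mathcal E,\,N=1)\,,
\]
and by~\eqref{eq:add} it is enough to show that this difference is negative.

Put $y_v=\sum_{u\in D\setminus\{v\}}w_u$, so that $0<y_v\le e^\lambda-1<2/3$. A
player $u$ who does not stay chooses $i_u$ with conditional probability $w_u$.
Thus
\[
\Prb(\mathcal E,\,N=1)=e^{-\lambda}\sum_{v\in D}w_v
\Big(1-\prod_{u\in D\setminus\{v\}}(1-w_u)\Big)
\ge e^{-\lambda}\sum_{v\in D}w_v\Big(y_v-\frac{y_v^2}2\Big)\,.
\]
On the other hand,
\[
\Prb(N\ge2)=e^{-\lambda}\sum_{\substack{I\subseteq D\\|I|\ge2}}\prod_{v\in I}w_v
\le e^{-\lambda}\sum_{v\in D}w_v\sum_{j\ge2}\frac{y_v^{j-1}}{j!}
\le e^{-\lambda}\sum_{v\in D}w_v\Big(\frac{y_v}2+\frac{y_v^2}5\Big)\,,
\]
because $\sum_{j\ge3}y^{j-1}/j!\le\frac{y^2}6(1-\frac y4)^{-1}\le y^2/5$ for
$0<y<2/3$. In this range $y/2+y^2/5<y-y^2/2$, so $r<P_1$, as required.
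\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frugal}]
Let $M$ be as in Lemma~\ref{lem:large}, and put $\varepsilon=\frac12(3M)^{-M}$. We
first note that every component $K$ of $U_t$ with $3\le|K|<M$ satisfies
\begin{equation}\label{eq:gap}
\Prb(K\subseteq U_{t+1}\mid\mF_t)\le\tfrac12-\varepsilon\,.
\end{equation}
Indeed, if some $u\in K$ has $a_t(u)>3M$, then $u$ remains unhappy with
probability less than $1/3$. Otherwise the probability in~\eqref{eq:gap} is a
fraction with denominator $\prod_{u\in K}a_t(u)\le(3M)^M$, and it is smaller than
$1/2$ by Lemma~\ref{lem:half}.

Fix $v\in V$. Let $m_t$ be the size of her component in $U_t$, with $m_t=0$ if she
is happy. This sequence is non-increasing and never equals $1$. Let $\sigma$ be
the first $t\ge1$ with $m_t<M$. If $\sigma>t\ge1$, then $U_t$ contains a connected
set of $M$ players that includes $v$. By Lemma~\ref{lem:large},
\[
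\Prb(\sigma>t)\le\Delta^{2M}16^{-\lfloor(t-1)/2\rfloor}\le16\Delta^{2M}4^{-t}\,.
\]
The last bound also holds for $t=0$, and therefore
$\Exp(2^\sigma)=1+\sum_{t\ge0}2^t\,\Prb(\sigma>t)\le33\Delta^{2M}$.

Define $\phi(0)=0$ and $\phi(m)=\varepsilon^{-m}$ for $m\ge2$. If $3\le m_t<M$,
then~\eqref{eq:gap} gives
\[
\Exp(\phi(m_{t+1})\mid\mF_t)\le(\tfrac12-\varepsilon)\phi(m_t)+\phi(m_t-1)
=\tfrac12\phi(m_t)\,.
\]
The bound $\frac12\phi(m_t)$ also holds for $m_t=2$, by Lemma~\ref{lem:half}, and
for $m_t=0$. Iterating it from round $\sigma$, we get
$\Prb(v\in U_t\mid\mF_\sigma)\le\varepsilon^{-M}2^{\sigma-t}$ on the event
$\sigma\le t$. On the event $\sigma>t$ this inequality is trivial. Taking
expectations and summing over $v$, we conclude that
\[
\Prb(\tau>t)\le33\,\varepsilon^{-M}\Delta^{2M}\,n2^{-t}\,.
\]
The first assertion follows from~\eqref{eq:dom} with $b=2$ and
$s=\log_2(33\varepsilon^{-M}\Delta^{2M})$.

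Finally, the first part of Lemma~\ref{lem:large} gives
$\Prb(\tau>t)\le n(255/256)^{\lfloor(t-1)/2\rfloor}\le ne^{-(t-2)/512}$ for
$t\ge2$. The second assertion follows from~\eqref{eq:dom} with $b=e^{1/512}$ and
$s=2$.
\end{proof}

\subsection{Lower bounds}

Let $G$ be the graph of Theorem~\ref{thm:lower}, and let
$\ell=\lfloor n/(\Delta+1)\rfloor$ be the number of its cliques. Say that a clique
\emph{survives} $t$ rounds if it is improperly colored after each of the first $t$
rounds. The cliques evolve independently, and $\tau>t$ if one of them survives $t$
rounds. For $b>1$, the substitution $z=b^{-t}$ gives
\begin{equation}\label{eq:max}
\sum_{t\ge0}\left(1-(1-b^{-t})^\ell\right)
\ge\int_0^\infty\left(1-(1-b^{-t})^\ell\right)dt
=\frac1{\log b}\sum_{i=1}^\ell\frac1i\ge\log_b\frac n{\Delta+1}\,.
\end{equation}
So if each clique survives $t$ rounds with probability at least $b^{-t}$, for all
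$t$, then $\Exp(\tau)\ge\log_b\frac n{\Delta+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) In each clique pick two players, let each list the other first, and let both
list the remaining neighbors in the same order. As long as they have made
identical choices, they have the same view and use the same distribution $(p_i)$.
They then agree once more with probability $\sum_ip_i^2\ge1/k$. So we may take
$b=k$.

(ii) Put $q=k-\Delta+1$. In the first round, and in any round that follows an
improper coloring of a clique, two of its players use the same distribution
$(p_i)$. Indeed, two players of a clique who have the same color see the same
multiset of colors. Condition on the new colors of the other $\Delta-1$ players.
The new coloring is proper only if these are distinct, and the two players choose
distinct colors from the set $I$ of the $q$ remaining colors. By the
Cauchy--Schwarz inequality, this has probability
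\[
\Big(\sum_{i\in I}p_i\Big)^2-\sum_{i\in I}p_i^2\le1-\frac1q\,.
\]
Thus a surviving clique survives one more round with conditional probability at
least $1/q$, and we may take $b=q$.

(iii) By (ii), we may assume that $k=\Delta+1$ exceeds a sufficiently large
absolute constant. Suppose that a clique has $m\ge1000$ unhappy players, who hold
$r$ distinct colors, so that $1\le r\le m/2$. Each of them chooses from
$a=m-r+1$ colors, namely her own and the same $a-1$ unused ones. The first round
is covered by taking $m=k$ and $r=1$. Each of these players becomes happy with
probability at most
\[
\frac1a+\frac{a-1}a\Big(1-\frac1a\Big)^{m-1}\le\frac2m+\frac1e\le0.37\,.
\]
Changing one choice changes the number of happy players by at most $2$. By the
bounded differences inequality (see~\cite[Theorem~6.2]{BLM}), fewer than $0.6m$
players remain unhappy with probability at most
$\exp(-2(0.03m)^2/(4m))\le e^{-m/2500}$.

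Put $t_1=\lfloor\frac54\log_2k\rfloor$. Since $\frac54\log_2\frac53<0.95$, we have
$0.6^{t_1}k\ge k^{1/20}\ge1000$. Hence a clique fails to survive $t_1$ rounds with
probability at most $t_1\exp(-k^{1/20}/2500)\le1/t_1\le1/2$. By the proof of (ii),
it survives $t_1+j$ rounds with probability at least $2^{-j-1}$.
Using~\eqref{eq:max} with $b=2$, we obtain
\[
\Exp(\tau)\ge t_1\Big(1-\frac1{t_1}\Big)+\sum_{j\ge0}\left(1-(1-2^{-j-1})^\ell\right)
\ge t_1+\log_2\frac nk-2\ge\log_2n+\frac14\log_2k-3\,.\qedhere
\]
\end{proof}

\end{document}
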